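\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}

\title{Graph sampling by prediction:\\ the price of not knowing the graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose nodes have been sampled from an undirected graph with $N$ nodes and $R$ edges by a lagged random walk, or by any other design that ignores the study values. We analyse an unbiased estimator of a node total, which adds to the observed total a prediction from a follow-up walk in the unobserved part. The follow-up must be able to start in every component. The variance is at most $\pi/\psi_*$ times the minimax risk, over values no larger in modulus than the true ones, of estimators that have the first sample and know the whole graph and the design. Here $\psi_*$ is the smallest inclusion probability of an ordinary walk run at the intensity of the follow-up. Nothing is assumed about mixing. If $N$ is known, locally built shortcuts replace this factor by $N^{o(1)}(N+R)/n$, where the expected number $n$ of visited nodes exceeds the first sample size by a suitable factor $N^{o(1)}$. On cubic graphs with scarce random jumps, no method that has to discover the graph can improve the order of the first factor or the exponent of the second. We also obtain finite-sample confidence intervals for bounded values and known $N$, and an extension to connected motifs.
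\end{abstract}

\noindent \emph{Key words:} lagged random walk, traverse, prediction form, minimax risk, capture-recapture, Gaussian free field

\section{Introduction}

A value $y_i$ is attached to each of the $N$ nodes of a simple undirected graph $G=(U,A)$, whose $R$ edges are hidden from the sampler. A visit to node $i$ reveals $y_i$ and the set $\nu_i$ of its $d_i$ neighbours. The aim is to estimate $\theta=\sum_{i\in U}y_i$ or, more generally, a total over motifs. The targeted random walk (TRW; Thompson, 2006a; Avrachenkov et al., 2010) and the lagged random walk (LRW; Zhang, 2021) do so by weighting each visit inversely to its stationary probability.

Such estimators are sensitive to bottlenecks (Goel and Salganik, 2009). Take two large communities between which the walk passes only a few times. The shares of time spent in the two are then unreliable, even if a tenth of each community has been visited. Someone who knew $G$ would post-stratify by community and do far better. Zhang (2021) ends by asking for a \emph{prediction form} of his estimator, whose error is due to the unobserved part of the graph alone. He also notes that convergence rates are lacking, as is the stationary distribution of walks with longer lags.

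We ask how close a prediction form can come to the best that is possible when $G$ is known. Let $s\subseteq U$ be the set of nodes visited in a \emph{first phase}. The first-phase design is arbitrary, except that it must not depend on the values. It may be a walk of any lag, at equilibrium or not, or a snowball sample, and its sampling probabilities may be unknown. For bounds $b_i\geq0$, define the benchmark
\begin{equation}\label{bench}
V^*(b)=\inf_{\tilde\theta}\ \sup_{z:\,|z_i|\leq b_i}E\Big(\tilde\theta-\sum_{i\in U}z_i\Big)^2 .
\end{equation}
Here $\tilde\theta$ is any function of the first-phase outcome and the values $\{z_i:i\in s\}$. It may be biased or nonlinear, and it may be chosen with full knowledge of $G$, the design and $b$. It can therefore use exact inclusion probabilities, post-strata or any other feature of $G$.

Our estimator $\hat\theta$ has none of this knowledge. It has instead a \emph{follow-up walk}, which repeatedly leaves $s$ along a boundary edge and stops on its return (Figure \ref{fig}). We assume throughout that a node can be visited once its label has been seen. The main result, Theorem \ref{main}, is that $\hat\theta$ is unbiased and
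\[
V(\hat\theta)\leq\frac{\pi}{\psi_*}\,V^*(|y|),\qquad \pi=3.14\ldots,
\]
for every graph, design and $y$, provided the follow-up can start in every component. Here $\psi_*$ is the smallest inclusion probability of an ordinary walk run at the same intensity as the follow-up, which takes on average at least as many steps. The mean of these inclusion probabilities is the expected \emph{traverse}, i.e.\ the proportion of nodes visited. Whenever $\psi_*$ is bounded away from zero, one estimator is thus within a constant factor of the benchmark on all graphs at once, however slowly the walk converges.

\begin{figure}[ht]
\centering
\begin{tikzcd}[cramped]
\bullet \arrow[r,dash] & \bullet \arrow[r] \arrow[d,dash] & \circ \arrow[r,dash] \arrow[d,dash] & \circ \arrow[d,dash]\\
& \bullet \arrow[r] & \circ \arrow[r,dash] & \circ
\end{tikzcd}
\caption{The follow-up leaves the observed nodes ($\bullet$) along the arrows} \label{fig}
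\end{figure}

In an inhomogeneous graph, $\psi_*$ can be far below the traverse. Theorem \ref{all} uses shortcuts to replace it by the sampling fraction, taken relative to $N+R$, at the cost of factors $N^{o(1)}$. Theorem \ref{lower} shows that a factor of this kind is necessary for any adaptive method on cubic graphs, when random jumps are scarce. In this sense, not knowing the graph costs one reciprocal of the sampling fraction.

The form of $\hat\theta$ is not new. Adding an unbiased estimate of the remainder to the observed total goes back to Raj (1956), and tracing links out of the current sample is the idea of adaptive web sampling (Thompson, 2006b). The closest work is that of Avrachenkov et al.\ (2016), who contract a set of nodes to a `super-node' and use return tours from it; see also Teixeira et al.\ (2022). Our estimator is theirs with a Poisson number of tours. Their variance bounds involve the unknown spectral gap of the contracted graph. What we add is the comparison with \eqref{bench}, its sharpness and its consequences. Other remedies for walk averages include finite-population approximations (Gile, 2011), self-avoidance (Ding and Anantharam, 2026) and look-ahead (Aza\"is et al., 2026). Chen et al.\ (2020) study a benchmark like \eqref{bench} and come within $\pi/2$ of the best estimator linear in the values, but they need access to the sampling distribution. We know of no earlier comparison with \eqref{bench} that holds for an arbitrary unknown graph and design.

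Section \ref{sampling} describes the follow-up and Section \ref{estimation} treats estimation. Section \ref{illustration} works out the case of hidden communities, and Section \ref{remark} lists what remains open.

\section{Follow-up sampling} \label{sampling}

Choose \emph{jump weights} $r_i\geq0$ such that every component of $G$ contains a node with $r_i>0$, and put $e_i=d_i+r_i$. Given a frame, one may take $r_i\equiv r$. In a connected graph it is enough to have $r_i>0$ at one known node. A \emph{tour} at node $h$ ends with probability $r_h/e_h$, and moves to each neighbour with probability $1/e_h$.

The \emph{ordinary walk at intensity} $v>0$ starts a Poisson$(vr_i)$ number of tours from each $i$, all independently. If $r_i\equiv r$, these tours laid end to end in random order form a TRW, i.e.\ the LRW of Zhang (2021) with $w=1$, run for a Poisson number of jumps.

\subsection{Walk in the unobserved part}

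Given $s$, the \emph{follow-up at intensity} $v$ starts a Poisson$(vr_i^s)$ number of tours from each $i\notin s$, where
\[
r_i^s=r_i+|\nu_i\cap s| .
\]
These weights are known from the first phase. A tour now also ends whenever it is about to enter $s$. The case $s=\emptyset$ is the ordinary walk. For a tour $\gamma=(X_0,X_1,\ldots)$, write
\[
Z_\gamma(y)=\sum_{t}\frac{y_{X_t}}{v\,e_{X_t}} .
\]

Let $Q$ be $\mathrm{diag}(e_i)$ minus the adjacency matrix. It is positive definite, since
\[
f^\top Qf=\sum_{(ij)\in A}(f_i-f_j)^2+\sum_{i\in U}r_if_i^2 .
\]
Let $\Gamma^s$ be the inverse of the submatrix of $Q$ indexed by $U\setminus s$, extended by zeros to $U\times U$. Then
\begin{equation}\label{var}
y^\top\Gamma^sy=\max\big\{2y^\top f-f^\top Qf:\ f=0\text{ on }s\big\},
\end{equation}
which cannot increase as $s$ grows. Put $\Gamma=\Gamma^\emptyset$ and $\sigma_i^2=\Gamma_{ii}$. If the edges have unit conductance and each node $j$ is joined to the ground by conductance $r_j$, then $\sigma_i^2$ is the effective resistance between $i$ and the ground. The next lemma is a standard calculation.

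\begin{lemma}\label{moments}
The entries of $\Gamma^s$ are nonnegative. Given $s$, the follow-up makes on average $ve_i$ visits to each $i\notin s$. The sum $\sum_\gamma Z_\gamma(y)$ over its tours has conditional mean $\sum_{i\notin s}y_i$ and conditional variance
\begin{equation}\label{exact}
E\Big(\sum_\gamma Z_\gamma(y)^2\,\Big|\,s\Big)=\frac1v\Big(2y^\top\Gamma^sy-\sum_{i\notin s}\frac{y_i^2}{e_i}\Big).
\end{equation}
The ordinary walk visits $i$ with probability $\psi_i=1-\exp(-v/\sigma_i^2)$.
\end{lemma}

\begin{proof}
Restrict all vectors and matrices to $U\setminus s$, and let $D=\mathrm{diag}(e_i)$. The substochastic transition matrix of a tour is $P=I-D^{-1}Q$. Every tour ends, so $\sum_{t\geq0}P^t=\Gamma^sD$ and $\Gamma^s$ is nonnegative. Since $Q\one=r^s$, the row vector of expected visit counts is $v(r^s)^\top\Gamma^sD=v\one^\top D$. This gives the mean.

The tours form a Poisson process, so the variance equals the left-hand side of \eqref{exact}. With $f_i=y_i/(ve_i)$, we have
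\[
Z_\gamma(y)^2=\sum_tf_{X_t}\Big(2\sum_{u\geq t}f_{X_u}-f_{X_t}\Big).
\]
Given $X_t=i$, the inner sum has mean $(\Gamma^sy)_i/v$. Summing over $i$ with weights $ve_i$ gives \eqref{exact}.

When $s=\emptyset$, a tour that reaches $i$ visits it $\sigma_i^2e_i$ times on average. The number of such tours is therefore Poisson with mean $v/\sigma_i^2$.
\end{proof}

We write $\psi_*=\min_i\psi_i$ and $\sigma_*=\max_i\sigma_i$, so that $\sigma_*^2/v\leq1/\psi_*$.

\subsection{Shortcuts} \label{short}

Long thin parts of $G$ make $\sigma_*$ large. To remove them we add links, which the sampler must be able to find cheaply from \emph{either} end. The construction is a mutual version of the bunches of Thorup and Zwick (2005). Bukh and Dubroff (2026) use a related random hierarchy to cover a known graph by pieces of small diameter.

Suppose $N\geq16$ is known. Put $L=\lceil\sqrt{\ln N/\ln\ln N}\,\rceil$ and $K=N^{1/L}$. Give each node a level $l_i\in\{0,\ldots,L-1\}$ with $\Pr(l_i\geq j)=K^{-j}$, independently of the other nodes and of the first phase. A level need only be drawn when it is first required. Let $U_j=\{i:l_i\geq j\}$, so that $U_L=\emptyset$. Write $\delta$ for distance in $G$, and $\rho_j(x)=\delta(x,U_j)$, which may be infinite. The \emph{view} of $i$ is
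\[
C_i=\{x:\delta(i,x)<\rho_{l_i+1}(i)\}.
\]
Let $H$ be the simple graph obtained from $G$ by joining any two nodes of equal level that lie in each other's views. The \emph{follow-up with shortcuts} is the follow-up run in $H$, with degrees and neighbourhoods taken in $H$.

\begin{lemma}\label{diam}
Whatever the levels, two nodes in the same component of $G$ are within distance $(24g)^L$ in $H$, where $g=1+16\ln N$.
\end{lemma}

\begin{proof}
Work in one component. Write $h=24g$, and $\delta_H$ for distance in $H$. We show by induction on $j$ that
\begin{equation}\label{ind}
8\,\delta(x,x')\leq\rho_j(x)\quad\Rightarrow\quad\delta_H(x,x')\leq h^j .
\end{equation}
The case $j=0$ is trivial, and the case $j=L$ is the lemma. Assume \eqref{ind} for some $j<L$. If the component misses $U_j$, then \eqref{ind} already covers all pairs. Otherwise there are three steps.

I. Every $x$ is within $H$-distance $gh^j$ of any nearest node of $U_j$. To see this, follow a shortest path to that node. When the remaining distance is $\rho$, advance by $\max(1,\lfloor\rho/8\rfloor)\geq\rho/16$. Each advance is a single edge or is covered by \eqref{ind}, and there are at most $g$ advances.

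II. If $d=\delta(x,x')\geq1$ and $\rho_{j+1}(x)\geq28d$, then $\delta_H(x,x')\leq2gh^j+1$. This follows from \eqref{ind} if $\rho_j(x)\geq8d$. Otherwise, let $a$ and $a'$ be nodes of $U_j$ nearest to $x$ and $x'$. Then $\delta(x,a)<8d$ and $\delta(x,a')<10d$, so that
\[
\delta(a,a')<18d<\min\{\rho_{j+1}(a),\rho_{j+1}(a')\}.
\]
Thus $a$ and $a'$ both have level $j$, and they are equal or joined in $H$. Apply step I at both ends.

III. Let $d=\delta(x,x')$ and $8d\leq\rho_{j+1}(x)$. If $d<4$, use the edges of $G$. Otherwise cut a shortest path into at most $8$ pieces of length at most $d/4$. On this path $\rho_{j+1}\geq7d$, so step II applies to each piece. Hence $\delta_H(x,x')\leq8(2gh^j+1)\leq h^{j+1}$.
\end{proof}

\begin{lemma}\label{cost}
Let all $r_i\leq1$ and put $\beta=5\ln N$. The expected number of distinct nodes visited by the follow-up with shortcuts, including those needed to find the links, is
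\[
O(\beta^3K^3L)\,\{E|s|+v(N+R)\}.
\]
\end{lemma}

\begin{proof}
Breadth-first search finds $C_i$ by visiting only nodes of $C_i$. To find the neighbours of $i$ in $H$, it suffices to find $C_x$ for each $x\in C_i$ with $l_x=l_i$.

For $i\in U$ and $j<L$, consider the $\lceil\beta K^{j+1}\rceil$ nodes nearest to $i$, with ties broken by label, or the whole component if it is smaller. Except with probability $e^{-\beta}$, this set is the whole component or meets $U_{j+1}$. By Chernoff's bound, except with probability $e^{-\beta}$, it contains at most $12\beta K$ nodes of $U_j$. Both statements hold for all $i$ and $j$, except with probability $2NLe^{-\beta}\leq N^{-2}$.

When they hold, $|C_i|\leq2\beta K^{l_i+1}$. Node $i$ then has degree at most $d_i+12\beta K$ in $H$, and its neighbours are found with at most $24\beta^2K^{l_i+2}$ visits. They are needed only if $i\in s$ or a tour visits $i$. By Lemma \ref{moments}, and since $E(K^{l_i})\leq L$, the expected cost on this event is at most
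\[
24\beta^2K^2L\sum_{i\in U}\big\{\Pr(i\in s)+v(d_i+12\beta K+1)\big\}.
\]
On the exceptional event each neighbourhood costs at most $N$, and the tours have on average at most $vN^2$ states. This adds at most $E|s|+vN$.
\end{proof}

\section{Estimation} \label{estimation}

The prediction estimator and its variance estimator are
\begin{equation}\label{est}
\hat\theta=\sum_{i\in s}y_i+\sum_\gamma Z_\gamma(y)\qquad\text{and}\qquad\hat V=\sum_\gamma Z_\gamma(y)^2 .
\end{equation}
By Lemma \ref{moments}, $E(\hat\theta\mid s)=\theta$ and $E(\hat V)=V(\hat\theta)$. Moreover $\hat\theta=\theta$ if $s=U$. No burn-in is required, nor an estimate of $R$, nor any first-phase probability.

Let $\hat\theta_0(y)$ denote \eqref{est} for $s=\emptyset$, which is the usual inverse-probability estimator for the ordinary walk. By \eqref{var} and \eqref{exact}, at the same intensity and for all real values,
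\[
V(\hat\theta\mid s)\leq V\big(\hat\theta_0(y)\big)+\sum_{i\in s}\frac{y_i^2}{ve_i}.
\]
We now turn to the more demanding comparison with \eqref{bench}.

\subsection{Node totals}

The matrix $\Gamma^s$ in \eqref{exact} has a second meaning. It is the conditional covariance of the Gaussian free field, given the field on $s$. The connection between this field and walk occupation times is classical (see Sznitman, 2012), and Ma et al.\ (2013) use $\one^\top\Gamma^s\one$ to select nodes from a known graph. We use the signs of the field as a prior for the values, together with the arcsine formula familiar from Nesterov (1998). This turns the variance of the follow-up into a lower bound for every estimator based on the first phase.

\begin{lemma}\label{bayes}
For every first-phase design and all $b_i\geq0$,
\[
V^*(b)\geq\frac2\pi\,E\sum_{i,j\in U}\frac{b_ib_j}{\sigma_i\sigma_j}\,\Gamma^s_{ij}.
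\]
\end{lemma}

\begin{proof}
Let $\phi$ be normal with mean zero and covariance $\Gamma$, independent of the first phase. Put $z_i=b_i\sgn\phi_i$ and $T=\sum_iz_i$. The observed values are functions of $\phi_s=(\phi_i:i\in s)$. The risk of any estimator, averaged over $\phi$, is therefore at least $E\,V(T\mid s,\phi_s)$, and so is $V^*(b)$.

Fix $s$. Since $\phi$ has precision matrix $Q$, its conditional covariance given $\phi_s$ is $\Gamma^s$. Let $\phi'$ be a copy of $\phi$ that agrees with it on $s$ and is conditionally independent of it given $\phi_s$. Define $T'$ from $\phi'$. The pair $(\phi,\phi')$ is jointly normal, with cross-covariance $\Gamma-\Gamma^s$. For centred jointly normal variables with correlation $c$, the product of the signs has mean $(2/\pi)\arcsin c$. Hence
\[
E\,V(T\mid\phi_s)=E(T^2)-E(TT')=\frac2\pi\sum_{i,j}b_ib_j\Big(\arcsin\frac{\Gamma_{ij}}{\sigma_i\sigma_j}-\arcsin\frac{\Gamma_{ij}-\Gamma^s_{ij}}{\sigma_i\sigma_j}\Big).
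\]
The arcsine has derivative at least $1$, and $\Gamma^s_{ij}\geq0$ by Lemma \ref{moments}. Each bracket is thus at least $\Gamma^s_{ij}/(\sigma_i\sigma_j)$. Average over $s$.
\end{proof}

\begin{theorem}\label{main}
Let every component contain a node of positive jump weight, and let the first-phase design not depend on the values. For every $v>0$ and all real values $y$, the estimator \eqref{est} is unbiased and
\begin{equation}\label{oracle}
V(\hat\theta)\leq\frac\pi v\,V^*(\sigma|y|)\leq\frac{\pi\sigma_*^2}{v}\,V^*(|y|)\leq\frac{\pi}{\psi_*}\,V^*(|y|),
\end{equation}
where $\sigma|y|$ has entries $\sigma_i|y_i|$.
\end{theorem}

\begin{proof}
By Lemma \ref{moments}, $V(\hat\theta)=E\,V(\hat\theta\mid s)\leq(2/v)E(|y|^\top\Gamma^s|y|)$. Lemma \ref{bayes} with $b=\sigma|y|$ gives the first inequality. The others hold because $V^*$ is nondecreasing in each $b_i$, $V^*(cb)=c^2V^*(b)$, and $\sigma_*^2/v\leq1/\psi_*$.
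\end{proof}

Since \eqref{oracle} holds for each $y$, the same factor applies to the minimax risk over any class of values that is closed under sign changes and coordinatewise shrinkage. Bounded values, sparse values and weighted $\ell_p$-balls are examples. The class need not be known.

With shortcuts, the factor no longer depends on the shape of $G$.

\begin{theorem}\label{all}
Let $N\geq16$ be known. Let $r_i=1$ on a fixed known set of nodes that meets every component, and $r_i=0$ elsewhere. For every first-phase design that does not depend on the values, and every $v>0$, the follow-up with shortcuts visits on average at most $B\{E|s|+v(N+R)\}$ distinct nodes. The estimator \eqref{est} is unbiased, and
\[
V(\hat\theta)\leq\frac Bv\,V^*(|y|).
\]
Here $B=\exp\{C\sqrt{\ln N\ln\ln N}\}=N^{o(1)}$, with $C$ an absolute constant.
\end{theorem}

\begin{proof}
Lemma \ref{cost} gives the cost. Now condition on the levels, which leaves the first-phase design unchanged. The proofs of Lemmas \ref{moments} and \ref{bayes} apply to $H$ in place of $G$, with the same $V^*$. Effective resistance is at most path length, so $\sigma_*^2\leq1+(24g)^L$ in $H$ by Lemma \ref{diam}. Apply \eqref{oracle} and average over the levels.
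\end{proof}

When $v(N+R)\geq E|s|$, the expected cost is at most $n=2Bv(N+R)$, and the factor is $2B^2(N+R)/n$.

The benchmark so far has not been given the follow-up data. If the follow-up is repeated, this matters in only a few rounds. Return to the setting of Theorem \ref{main} and put $s_0=s$. In round $k\geq1$, run the follow-up from $s_{k-1}$ at intensity $v$, compute $\hat\theta_k$ by \eqref{est}, and add the visited nodes to obtain $s_k$. Let $V_k^*$ be \eqref{bench} for the design that produces $s_k$.

\begin{corollary}
For all but at most $1+2\log_2N$ values of $k$, and all $y$ with $|y_i|\leq1$,
\[
V(\hat\theta_k)\leq\frac{2\pi}{\psi_*}\{V_k^*(\one)+1\}.
\]
\end{corollary}

\begin{proof}
The sequence $\tau_k=E(\one^\top\Gamma^{s_k}\one)/\sigma_*^2$ is nonincreasing, and $\tau_0\leq N^2$. Hence $\tau_{k-1}>2\tau_k+1$ for at most $1+2\log_2N$ values of $k$. For the other values, combine $V(\hat\theta_k)\leq2\tau_{k-1}/\psi_*$ with $\tau_k\leq(\pi/2)V_k^*(\one)$.
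\end{proof}

\subsection{Confidence interval}

An unbiased variance estimator gives no warning of a community that the walk has missed. Knowledge of $N$ does. For $0\leq y_i\leq1$, we bound the totals of both $y$ and $\one-y$ from below. The logarithmic transform used for this is in the manner of Catoni (2012), and the mirroring is as in Waudby-Smith et al.\ (2024).

Given $0<\alpha<1$, put $J=1+\lfloor\log_2N\rfloor$ and $\Lambda=\ln(2J/\alpha)$. For $c\in\{1,2,4,\ldots,2^{J-1}\}$, let
\[
T_c(y)=c\sum_\gamma\ln\{1+Z_\gamma(y)/c\},\qquad
\ell(y)=\sum_{i\in s}y_i+\max_c\{T_c(y)-c\Lambda\}^+ .
\]

\begin{theorem}\label{ci}
In the setting of Theorem \ref{main}, let $N$ be known and $0\leq y_i\leq1$. The interval $[\ell(y),\,N-\ell(\one-y)]$ covers $\theta$ with probability at least $1-\alpha$. Its expected length is at most
\[
2\Lambda+6\sqrt{\pi\Lambda V^*(\one)/\psi_*}\,.
\]
\end{theorem}

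\begin{proof}
Condition on $s$ and put $u=\sum_{i\notin s}y_i$. The generating functional of the Poisson process gives
\[
E\,e^{T_c(y)/c}=E\prod_\gamma\{1+Z_\gamma(y)/c\}=e^{u/c}.
\]
By Markov's inequality, $T_c(y)-c\Lambda>u$ has probability at most $\alpha/(2J)$. A union bound over $c$, for $y$ and for $\one-y$, proves the coverage.

Let $W$ be \eqref{exact} for the values $\one$. We have $0\leq Z_\gamma(y)\leq Z_\gamma(\one)$, and $x-x^2/(2c)\leq c\ln(1+x/c)\leq x$ for $x\geq0$. So $T_c(y)$ has mean at least $u-W/(2c)$ and variance at most $W$. It follows that
\[
E\{\theta-\ell(y)\}^+\leq c\Lambda+\frac W{2c}+\frac{\sqrt W}2 .
\]
If $\sqrt{W/\Lambda}\leq N$, take the largest available $c$ not exceeding $\max(1,\sqrt{W/\Lambda})$. As $\Lambda>\ln2$, the right-hand side is then at most $\Lambda+3\sqrt{W\Lambda}$. If $\sqrt{W/\Lambda}>N$, the same bound follows from $\theta-\ell(y)\leq N$. Add the corresponding bound for $\one-y$ and average over $s$, using Jensen's inequality and $E(W)\leq\pi V^*(\one)/\psi_*$.
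\end{proof}

\subsection{Finite-order graph totals}

Let $\Omega$ be a set of connected induced subgraphs of order $k\geq2$, and let $\theta=\sum_{\kappa\in\Omega}y_\kappa$. Assume that membership of $\Omega$ and the value $y_\kappa$ become known once all the nodes of $\kappa$ have been visited. Let $\Omega_s$ contain the motifs whose nodes all lie in $s$. This can be smaller than the set of motifs observed in the sample graph of Zhang (2021). Define $V^*$ as in \eqref{bench}, with values indexed by $\Omega$ and observed on $\Omega_s$.

For each $\kappa$, choose a shortest walk $M_\kappa$ within $\kappa$ that passes through all its nodes, by a rule depending only on the labelled subgraph. It has fewer than $2k$ steps. Let $a(\kappa)$ be its first node.

A \emph{probe} from $i$ is a pure random walk of $2k$ steps in $G$. Let $p_\kappa$ be the probability that a probe from $a(\kappa)$ begins with $M_\kappa$, which is a product of reciprocal degrees. A probe begins with at most one $M_\kappa$, because $\kappa$ must consist of its first $k$ distinct nodes. It scores $Y=y_\kappa/p_\kappa$ if this happens with $\kappa\notin\Omega_s$. It scores $Y=0$ otherwise, and also when $i$ is isolated.

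Run one independent probe at each visit made by the follow-up, and a Poisson$(ve_i)$ number of probes from each $i\in s$. Writing $i$ for the starting node of a probe, put
\[
\hat\theta=\sum_{\kappa\in\Omega_s}y_\kappa+\sum_{\text{probes}}\frac{Y}{ve_i}.
\]
The expected number of probes that trace $M_\kappa$ is $m_\kappa=ve_{a(\kappa)}p_\kappa$. Let $m_*=\min_\kappa m_\kappa$.

\begin{theorem}\label{motif}
Under the assumptions of Theorem \ref{main}, this estimator is unbiased and
\[
V(\hat\theta)\leq\Big(\frac\pi{\psi_*}+\frac1{m_*}\Big)V^*(|y|).
\]
\end{theorem}

\begin{proof}
Given $s$, a probe from $i$ has mean score $\bar y_i=\sum y_\kappa$ and second moment $\sum y_\kappa^2/p_\kappa$. Both sums run over the $\kappa\notin\Omega_s$ with $a(\kappa)=i$. Each node starts $ve_i$ probes on average, which proves unbiasedness. Conditioning further on the tours and using Lemma \ref{moments}, we get
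\[
V(\hat\theta\mid s)\leq\frac2v\,\bar y^\top\Gamma^s\bar y+\sum_{\kappa\notin\Omega_s}\frac{y_\kappa^2}{m_\kappa}.
\]
For the first term, use the prior $z_\kappa=|y_\kappa|\sgn\phi_{a(\kappa)}$. The observed values are again functions of $\phi_s$. The proof of Lemma \ref{bayes} therefore applies with $b_i=\sum_{a(\kappa)=i}|y_\kappa|\geq|\bar y_i|$, and the first term has mean at most $\pi V^*(|y|)/\psi_*$. For the second term, the prior with independent fair signs gives $V^*(|y|)\geq E\sum_{\kappa\notin\Omega_s}y_\kappa^2$.
\end{proof}

\subsection{Limit of what can be achieved}

The \emph{gap} of a graph is the second smallest eigenvalue of its Laplacian. Let $\mathcal G_N$ be the class of cubic graphs on $N$ labelled nodes that have two components, each with at least $N/4$ nodes and gap at least $1/10$.

A \emph{crawl} is any adaptive, randomised procedure that is told $N$ and one node of each component, and that visits only nodes whose labels it has met. It may also meet a label by a \emph{random jump}, which returns a uniform node of $U$. The following bound rests on the rarity of recaptures, as do the lower bounds of Ben-Hamou et al.\ (2018) for estimating the size of a graph.

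\begin{theorem}\label{lower}
There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N=8m\geq N_0$ and $\sqrt N\leq n\leq c_0N$. Suppose a crawl makes on average at most $n$ visits and $n^2/N$ random jumps on every instance from $\mathcal G_N$. Then any estimator based on it has mean squared error at least $c_0N^3/n^2$ on some instance in which $y$ is the indicator of one component.
\end{theorem}

\begin{proof}
A random $m$-lift of the complete graph $K_4$ replaces each node by a fibre of $m$ nodes, and each edge by an independent uniform perfect matching between two fibres. It is simple and cubic. By Bordenave (2020), with probability tending to $1$, its adjacency eigenvalues other than those inherited from $K_4$ are at most $2\sqrt2+o(1)$ in modulus. Its gap then exceeds $1/10$.

Let $1\leq\Delta\leq m/4$ be an integer. Under $P_0$, let $G$ consist of two independent $m$-lifts. Under $P_1$, let it consist of an $(m+\Delta)$-lift and an $(m-\Delta)$-lift. In both cases the labels are assigned uniformly at random, $y$ indicates the first lift, and the crawl is given a uniform node of each lift. The two values of $\theta$ differ by $4\Delta$.

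Stop the crawl before it exceeds $20n$ visits or $20n^2/N$ jumps. On any instance from $\mathcal G_N$, this interferes with probability at most $1/10$. The stopped crawl meets at most $n'=82n$ nodes, and $n'\leq m/4$ if $c_0$ is small. Tell it also the fibre of each node it meets. We bound the conditional Kullback--Leibler divergence of each observation by its $\chi^2$-divergence. New labels are uniform among the unused ones under both laws, so they contribute nothing.

I. A visit exposes at most three new edges, which we reveal one at a time. Suppose the target fibre has size $m'=m\pm\Delta$ under $P_1$. Suppose also that $k$ edges of the matching concerned are already exposed, and that $j$ of the still unmatched nodes in this fibre have been met. The edge leads to one of these $j$ nodes, uniformly, with probability $p=j/(m-k)$ under $P_0$ and $p'=j/(m'-k)$ under $P_1$. Otherwise it leads to a new node. If $j=0$ there is no divergence. If $j>0$, then $p'\leq2n'/m\leq1/2$ and $|p-p'|\leq2p'\Delta/m$, so the divergence is at most
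\[
\frac{(p-p')^2}{p'(1-p')}\leq\frac{16n'\Delta^2}{m^3}.
\]

II. A jump returns each node already met with probability $1/N$ under both laws. It returns a new node in a given fibre with probabilities that differ by $\Delta/N$ and are at least $m/(2N)$. There are eight fibres, so the divergence is at most $2\Delta^2/m^2$.

By the chain rule, the divergence between the two laws of the whole record is at most $C_1n^2\Delta^2/N^3$, for an absolute constant $C_1$. Take $\Delta=\lfloor c_1N^{3/2}/n\rfloor$, with $c_1\leq1/32$ small enough that Pinsker's inequality bounds the total variation distance by $1/10$. For large $N$ we have $1\leq\Delta\leq m/4$, as required.

Under one of the two laws, the stopped crawl thus errs by at least $2\Delta$ with probability at least $9/20$. Discard the events that $G\notin\mathcal G_N$ and that the stopping interferes. For large $N$, probability at least $1/3$ remains. Hence some instance from $\mathcal G_N$ has mean squared error at least $4\Delta^2/3$.
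\end{proof}

\section{Illustration} \label{illustration}

Both illustrations are analytic, and both use $r_i\equiv r>0$.

\subsection{Post-stratification without the strata}

Partition $U$ into any strata whose induced subgraphs have gap at least $\eta$. The edges between strata are arbitrary. Let stratum $h$ have $N_h$ nodes, of which $n_h$ lie in $s$. Suppose $f$ vanishes on $s$ and has mean $\bar f_h$ in stratum $h$. Its squared deviations from $\bar f_h$ there sum to at least $n_h\bar f_h^2$, so that $f^\top Qf\geq\sum_h(\eta n_h+rN_h)\bar f_h^2$. For $|y_i|\leq1$, \eqref{var} and \eqref{exact} give
\[
V(\hat\theta\mid s)\leq\frac2v\,\one^\top\Gamma^s\one\leq\frac2v\sum_h\frac{N_h^2}{\eta n_h+rN_h}.
\]
This is at most $2/(v\eta)$ times the familiar bound $\sum_hN_h^2/n_h$ for stratified simple random sampling. It holds for all such partitions at once, although the sampler identifies none of them.

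\subsection{Two hidden communities}

Let $G\in\mathcal G_N$, with $N$ as in Theorem \ref{lower}. Let the first phase be the ordinary walk at intensity $v\leq\min(1,c_0/8)$, and use the same intensity for the follow-up. Each phase then has on average at most $4vN$ states and $\lambda=vrN$ random jumps. Suppose $64\ln N\leq\lambda\leq v^2N$. The spectral decomposition of $\Gamma$ gives $\sigma_*^2\leq10+4/(rN)\leq11$, while $\sigma_i^2\geq1/e_i\geq1/4$. Hence $v/12\leq\psi_*\leq4v$.

Consider first the usual estimator, centred at any constant $a$, namely $\hat\theta_0(y-a\one)+aN$. The choice $a=\theta/N$ gives the linearisation of the generalised ratio estimator. If $y$ indicates a component, then $y-a\one$ is an eigenvector of $\Gamma$ with eigenvalue $1/r$ and squared norm at least $3N/16$. By \eqref{exact}, the variance is at least $3N^2/(16\lambda)$.

Consider next a sampler who knows $G$. For $|z_i|\leq1$, the total in a component $S$ can be estimated by $|S|\,\hat\theta_0(z\one_S)/\hat\theta_0(\one_S)$, or by $0$ if $S$ is missed. When the denominator is at least $|S|/2$, the error is at most $2|\hat\theta_0((z-\bar z_S)\one_S)|$, where $\bar z_S$ is the mean over $S$. By \eqref{exact} and the gap, this bound has second moment at most $80|S|/v$. Otherwise the error is at most $2|S|$. A sum $X$ of nonnegative terms over a Poisson process satisfies $\Pr(X\leq EX-t)\leq\exp\{-t^2/(2V(X))\}$. Since $V(\hat\theta_0(\one_S))\leq2|S|/(vr)$, the second case has probability at most $e^{-\lambda/64}\leq1/N$. Combining the two components, we obtain $V^*(\one)\leq168N/v$.

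Theorem \ref{main}, and Theorem \ref{lower} with $n=8vN$, give the other two rows of Table \ref{tab}.

\begin{table}[ht]
\centering
\caption{Worst-case mean squared error over $G\in\mathcal G_N$ and $|y_i|\leq1$} \label{tab}
\begin{tabular}{lc} \toprule
Method & Mean squared error\\ \midrule
Usual walk estimator, any centring & $\geq3N^2/(16\lambda)$\\
Prediction estimator \eqref{est} & $O(N/v^2)$\\
Any crawl with the budget of both phases & $\geq c_0N/(64v^2)$\\
Best first-phase estimator, $G$ known & $\leq168N/v$\\ \bottomrule
\end{tabular}
\end{table}

The prediction estimator is thus optimal among all crawls on this class, up to a constant factor. The last two rows show that the factor $1/\psi_*$ in Theorem \ref{main} has the right order. Taking $v=N^{-a}$ with $0<a<1/2$, and $n=vN^{1+o(1)}$ in Theorem \ref{lower}, shows likewise that Theorem \ref{all} is sharp up to $N^{o(1)}$. For fixed $v$ and $\lambda=64\ln N$, prediction reduces the variance from order $N^2/\ln N$ to order $N$.

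\section{Some remarks on future research} \label{remark}

Our estimator needs a follow-up whose jumps are redirected to the boundary of the sample. We have not shown that the benchmark can be approached using the states of one unmodified LRW alone. This matters where one cannot return to earlier nodes, and it remains open.

The costs are controlled in expectation. A single tour can be long, and cutting it short introduces bias. A version of Theorem \ref{main} under a fixed budget would be useful.

The factor $B$ in Theorem \ref{all} is too large for practice, and we do not know whether a power of $\ln N$ is possible. For dense graphs, it is also open when $N+R$ can be replaced by $N$.

Finally, the benchmark in Theorem \ref{motif} sees a motif value only when all the nodes of that motif have been visited. A triangle can be recognised after only two such visits. Matching an estimator that exploits this would call for a joint choice of the prediction form and the incidence weights.

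\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Avrachenkov, K., Ribeiro, B. and Sreedharan, J.K. (2016). Inference in OSNs via lightweight partial crawls. \emph{Proceedings of ACM SIGMETRICS}.
\item Avrachenkov, K., Ribeiro, B. and Towsley, D. (2010). Improving random walk estimation accuracy with uniform restarts. \emph{Algorithms and Models for the Web-Graph}.
\item Aza\"is, R., Henry, B. and P\'echoux, H. (2026). Mean squared error reduction of (plug-in) look-ahead estimators for Markov chains. arXiv:2610.04069.
\item Ben-Hamou, A., Oliveira, R.I. and Peres, Y. (2018). Estimating graph parameters via random walks with restarts. \emph{Proceedings of ACM-SIAM SODA}.
\item Bordenave, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Annales scientifiques de l'\'Ecole normale sup\'erieure}, 53.
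\item Bukh, B. and Dubroff, Q. (2026). Faster random walks via infrequent steering. arXiv:2605.18712.
\item Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48.
\item Chen, J.Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \emph{Advances in Neural Information Processing Systems}, 33.
\item Ding, Q. and Anantharam, V. (2026). True self-avoiding walk for accelerating Markov-chain Monte Carlo integration. arXiv:2605.30532.
\item Gile, K.J. (2011). Improved inference for respondent-driven sampling data with application to HIV prevalence estimation. \emph{Journal of the American Statistical Association}, 106.
\item Goel, S. and Salganik, M.J. (2009). Respondent-driven sampling as Markov chain Monte Carlo. \emph{Statistics in Medicine}, 28.
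\item Ma, Y., Garnett, R. and Schneider, J. (2013). $\Sigma$-optimality for active learning on Gaussian random fields. \emph{Advances in Neural Information Processing Systems}, 26.
\item Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9.
\item Raj, D. (1956). Some estimators in sampling with varying probabilities without replacement. \emph{Journal of the American Statistical Association}, 51.
\item Sznitman, A.-S. (2012). \emph{Topics in Occupation Times and Gaussian Free Fields}. European Mathematical Society.
\item Teixeira, C.H.C., Kakodkar, M., Dias, V., Meira, W. and Ribeiro, B. (2022). Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. \emph{Data Mining and Knowledge Discovery}, 36.
\item Thompson, S.K. (2006a). Targeted random walk designs. \emph{Survey Methodology}, 32.
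\item Thompson, S.K. (2006b). Adaptive web sampling. \emph{Biometrics}, 62.
\item Thorup, M. and Zwick, U. (2005). Approximate distance oracles. \emph{Journal of the ACM}, 52.
\item Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N. and Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. \emph{ACM/IMS Journal of Data Science}, 1.
\item Zhang, L.-C. (2021). Graph sampling by lagged random walk. arXiv preprint, October 2021.
\end{list}

\end{document}
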